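# Communication Complexity of Average-Reward Multi-agent Reinforcement Learning via Randomized Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a team must communicate to solve an average-reward Markov decision process whose rewards and transition data are privately held. With $S$ states and $A$ joint actions, existing methods either pool the model or exchange a table of size $SA$ a number of times that is polynomial in the horizon. We show that $\widetilde O(SA+S^2)$ bits per agent suffice, with only polylogarithmic dependence on the horizon, the accuracy and the number of agents. We also prove an $\Omega(SA)$ lower bound, which settles the question up to logarithms whenever $A\ge S$. The same budget yields minimax-optimal sample complexity with linear speedup for any number of agents. The upper bound follows from a protocol that solves any additively shared linear program with $m$ constraints and $d$ variables to high accuracy in $\widetilde O(m+d^2)$ bits. When stationary distributions are comparable to uniform, a second protocol replaces $S^2$ by an almost linear term.

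## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), no agent holds all the data that define the team's problem. Koppel et al. (2021) asked whether the guarantees of the linear programming (LP) approach to average-reward control survive this separation. Their agents exchange an occupancy measure, a table of $SA$ numbers, after every sample.

Later work exchanges such tables less often. For discounted problems, Salgia and Chi (2024) use $\widetilde O(1/(1-\gamma))$ exchanges and prove this necessary for a class of Q-learning methods. Maity et al. (2026) obtain a similar count on time-varying networks. For average reward, Jiao et al. (2026) use $\widetilde O(H/\epsilon)$ exchanges to estimate the optimal gain, where $H$ bounds the span of the optimal bias. The batch–sample trade-offs of Jin et al. (2025) are also polynomial in the horizon. Pooling the model avoids this dependence but costs up to $S^2A$ numbers.

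| Reference | Criterion | Samples per agent | Communication per agent |
|---|---|---|---|
| Koppel et al. (2021) | Average | $\tau^2t_{mix}^2\sqrt n\,SA/\epsilon^2$ | $SA$ per sample |
| Salgia and Chi (2024) | Discounted | $SA/(n(1-\gamma)^3\epsilon^2)$ | $SA/(1-\gamma)$ |
| Jiao et al. (2026) | Average, gain only | $SAH^3/(n\epsilon^3)$ | $SAH/\epsilon$ |
| Pooling, then Zurek and Chen (2024) | Average | $SAH/(n\epsilon^2)$ | $SA\min\{S,H/\epsilon^2\}$ |
| **This work** | Average | $SAH/(n\epsilon^2)$ | $SA+S^2$ |

*Table 1. Bounds for $n$ agents, omitting logarithms and network factors. Communication includes relayed data. The parameters $\tau$ and $t_{mix}$ are defined in Assumption 2.*

We show that polylogarithmically many tables suffice for the entire computation once $A\ge S$. This regime is natural in MARL, since $A$ is the product of the agents' action counts. Our contributions are:

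(i) a protocol for additively shared LPs that uses $\widetilde O(m+d^2)$ bits (Theorem 1);

(ii) an $\widetilde O(SA+S^2)$ bound for MDPs with arbitrarily split data, and its consequence for learning (Theorem 2 and Corollary 1);

(iii) an almost linear bound for all $S$ and $A$ under the ergodicity assumptions of Koppel et al. with bounded $\tau$ (Theorem 3);

(iv) an $\Omega(SA)$ lower bound for arbitrary protocols (Theorem 4).

**Additional Context.** Vempala et al. (2020) and Ghadiri et al. (2024) study LPs in which each constraint belongs to one party, and Blikstad et al. (2022) use cutting planes in that model. There a violated constraint can be found locally. In our problem every coefficient is a sum of private terms, as in the regression model of Li et al. (2023). Checking all constraints after each cut then costs $md$ numbers, as much as pooling.

Our first protocol draws on constraint reweighting (Clarkson, 1995), approximate counting (Morris, 1978), precision sampling (Andoni et al., 2011) and CountSketch (Charikar et al., 2002). The closest idea we know is the use of sketches to track slacks in interior point methods (van den Brand et al., 2021).

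Our second protocol uses double sampling (Baird, 1995), adaptive subspace sampling (Deshpande and Varadarajan, 2007) and the geometric convergence of policy iteration (see Scherrer, 2013). Its main lemma is inspired by dimension bounds for harmonic functions (Kleiner, 2010; Benjamini et al., 2015). Directed Laplacian sparsification (Cohen et al., 2017) is a related way to compress a single Markov chain.

## 2 Problem Formulation

The team controls an MDP with $S$ states, $A\ge2$ joint actions, kernel $P$ and reward $r\in[0,1]^{SA}$. Agent $i$ holds nonnegative shares $P^i,r^i$, where

$$P=\sum_{i=1}^nP^i,\qquad r=\sum_{i=1}^nr^i .$$

Private rewards correspond to taking $r^i$ to be the local reward divided by $n$. Private samples correspond to taking $P^i$ to be the local transition counts divided by the total count per pair. The shares need not resemble one another.

A policy is $\epsilon$-optimal if its long-run average reward from every state is at least $\lambda^*-\epsilon$, where $\lambda^*$ is the optimal gain. Our protocols give all agents the same deterministic policy, which therefore factorizes into individual policies.

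The agents share random bits, and local computation is not charged. They communicate by **aggregation**: each submits a vector of integers, and all learn the sum. The cost is the bit length of one vector.

On a fixed connected network, a spanning tree implements an aggregation at this cost per link, up to logarithms. On the time-varying networks of Koppel et al., the agents can run weighted averaging and round the result. This multiplies the cost by $\widetilde O(Bn^2/w_{\min})$, where $B$ is the connectivity period and $w_{\min}$ is the smallest positive mixing weight (Nedić et al., 2009).

We will reduce the MDP to the following problem.

**Shared LP.** For $j\in[m]$, let $\ell_j=\sum_i\ell_j^i$ be affine functions on $[-1,1]^d$, where agent $i$ knows $\ell^i_j$. For each $j$, the absolute values of all coefficients and constant terms of the shares sum to at most one. We seek $x$ with $\max_j\ell_j(x)\le0$.

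## 3 Randomized Cutting-Plane Method

A cutting-plane method needs $\widetilde O(d)$ constraints, each costing $d+1$ numbers. The difficulty is finding a violated constraint when there are very few.

We avoid this search by requiring only a weighted average of the iterates to be feasible. A constraint that has accumulated positive slack can absorb later violations, so it can be inspected less often. Every inspection then either exposes a cut or lowers a future inspection rate.

**Algorithm 1: Averaged Randomized Cutting Planes**

*Input:* $\epsilon,\delta\in(0,1/3]$. For a large absolute constant $C_0$, set

$$\Lambda=\ln\frac{4nmd}{\epsilon\delta},\qquad \kappa=\lceil C_0\Lambda\rceil,\qquad k=\max\{\kappa,\lceil m/d\rceil\},\qquad W=\frac{\kappa}{4\epsilon}.$$

Round all coefficients toward zero to $O(\Lambda)$ bits, changing each $\ell_j$ by at most $\epsilon$. Initialize $J=\emptyset$, counters $c_j=0$ and weight $\eta=1/m$. Repeat:

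1. Let $z$ be the centroid of $K=\{x\in[-1,1]^d:\ell_j(x)\le2\epsilon\ \forall j\in J\}$. Round it to an $O(\Lambda)$-bit point $x$ of the cube with $\|x-z\|_\infty\le\epsilon$.
2. Define the slack $\sigma_j=3\epsilon-\ell_j(x)$ and the level $b_j=2^{\lfloor c_j/\kappa\rfloor}$. Draw a set $R$ containing each $j$ independently with probability $p_j=\min\{1,\eta|\sigma_j|/b_j\}$. Aggregate $\ell_j(x)$ for $j\in R$.
3. **Cut.** If some $j\in R$ has $\sigma_j<0$, aggregate the coefficients of one such constraint and add it to $J$. Reset $\eta=1/m$. If now $\mathrm{vol}(K)<\epsilon^d$, report infeasibility.
4. **Accept.** Otherwise, record $x$ with weight $\eta$ and increment $c_j$ for all $j\in R$. If the recorded weight totals at least $W$, return the weighted average $\bar x$. Otherwise double $\eta$ if $|R|<k$, and reset it to $1/m$ if $|R|\ge k$.

No agent knows the probabilities $p_j$. The following standard sketch implements Step 2 nevertheless.

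**Lemma 1.** *Let $y=\sum_iy^i\in\mathbb R^m$, where $n$, $m$ and all $|y^i_j|$ are at most $e^\kappa$. Let $U_j$ be public independent uniform variables on $[0,1]$, and let $R=\{j:|y_j|\ge U_j\}$. Suppose $k\ge\kappa$ and $\sum_j\min\{1,|y_j|\}\le8k$. Then one aggregation of $O(k\kappa^2)$ bits yields a list of at most $128k$ indices containing $R$, except with probability $3me^{-\kappa/8}$.*

The proof is in Appendix A.

## 4 Convergence Analysis

We first analyze Algorithm 1 and then apply it to MDPs. The main result uses only the first assumption below. The second, taken from Koppel et al., is used for the upper bound in Section 4.3.

**Assumption 1 (Bounded span).** For a known $H\ge1$, some $h\in[0,H]^S$ satisfies

$$\lambda^*+h(s)=\max_a\{r(s,a)+P_{sa}h\}\quad\text{for all }s.$$

Every weakly communicating MDP satisfies this for some $H$.

**Assumption 2 (Ergodicity).** For known $\tau$ and $t_{mix}$, every deterministic policy has mixing time at most $t_{mix}$ and a stationary distribution with entries in $[1/(\sqrt\tau S),\sqrt\tau/S]$.

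### 4.1 Feasibility of the Averaged Iterate

The key fact is that each constraint's accumulated slack covers its undetected violations, up to a fixed additive amount.

**Lemma 2.** *Run Algorithm 1 with $R$ drawn exactly. With probability at least $1-\delta/2$, at all times and for all $j$,*

$$\sum_{t\ \mathrm{accepted}}\eta_t\sigma_j(x_t)\ge-\frac\kappa4,\qquad b_j\le\frac6\epsilon .$$

The first inequality gives feasibility. The second shows that each constraint is sampled only $\widetilde O(1)$ times in accepted steps.

**Theorem 1.** *Algorithm 1 can be implemented with $O(d\Lambda^3)$ aggregations and $O((m+d^2)\Lambda^6)$ bits. With probability at least $1-\delta$, it either correctly reports infeasibility or returns $\bar x$ with $\max_j\ell_j(\bar x)\le5\epsilon$.*

These are proved in Appendices B and C.

### 4.2 From Linear Programs to Average Reward

Here $\widetilde O$ hides a fixed power of $\log(nSAH/(\epsilon\delta))$.

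**Theorem 2.** *Under Assumption 1, the agents can find an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$, using $\widetilde O(S)$ aggregations and*

$$\widetilde O(SA+S^2)\ \text{bits}.$$

*The same holds for every $\gamma$-discounted MDP, with $1/(1-\gamma)$ replacing $H$ inside the logarithms.*

Because high accuracy is cheap, the team can reproduce the output of an optimal centralized learner exactly.

**Corollary 1.** *Suppose $P$ is unknown and weakly communicating, with optimal bias span at most $H$. Each agent knows its own reward and has a private simulator of $P$. For every $n$, the team can find an $\epsilon$-optimal policy with probability at least $1-\delta$ using $\widetilde O(SA+S^2)$ bits and*

$$\left\lceil \frac{C\,SAH}{n\epsilon^2}\log\frac{SAH}{\epsilon\delta}\right\rceil$$

*transitions per agent, where $C$ is an absolute constant.*

The total sample size matches the centralized lower bound up to logarithms (Jin and Sidford, 2021; Wang et al., 2022). Both proofs are in Appendix D.

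### 4.3 Removing the Quadratic Term

The term $S^2$ pays for transmitting dense rows of $P$. The next lemma lets us compress them. It says that a nearly harmonic embedding of a finite Markov chain is locally close to a subspace of low dimension.

**Lemma 3.** *For $L\ge2$ there is $\Gamma=\exp(O(\sqrt L\log L))$ with the following property. Let $(X_t)$ be a stationary chain on $S$ states with kernel $P$, and let $\phi$ map states into the unit ball of a Euclidean space. Then there are subspaces $V_s$ of dimension at most $\Gamma$ such that*

$$\mathbb E\,\mathrm{dist}(\phi(X_1),V_{X_0})\le\Gamma\,\mathbb E\|\phi(X_0)-P\phi(X_0)\|+2Se^{-L}.$$

The right side involves the norm of the expected step, which can be far smaller than the expected length of a step.

**Theorem 3.** *Suppose Assumption 2 holds and all entries of the shares are multiples of $1/q$. Let $\Lambda=\log(4nqSA\tau t_{mix}/(\epsilon\delta))$. The agents can find an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$ using*

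$$\tau SA\,\Lambda^{O(1)}+\tau^{O(1)}S\,e^{O(\sqrt\Lambda\log\Lambda)}\ \text{bits}.$$

For bounded $\tau$ and $\Lambda=O(\log SA)$, this is $(SA)^{1+o(1)}$. The proofs are in Appendices E and F.

### 4.4 Lower Bound

**Theorem 4.** *Let $n\ge2$ and let $A$ exceed an absolute constant. Suppose a randomized protocol outputs a $1/10$-optimal product policy with probability at least $2/3$ for all private rewards, with each agent outputting its own factor. Then in the worst case it exchanges $\Omega(SA)$ bits between the first $\lfloor n/2\rfloor$ agents and the others. This holds even when $P$ is public and $\tau=t_{mix}=H=1$.*

The proof is in Appendix G.

## 5 Conclusions

When $A\ge S$, solving an MDP from private data costs $\widetilde\Theta(SA)$ bits, and optimal sample complexity is attainable within that budget. With bounded $\tau$, the communication bound extends to all $S$ and $A$ up to a subpolynomial factor.

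We have not determined whether the $S^2$ term is needed when $A\ll S$ and $\tau$ is large. Our protocols also use many short aggregations, and we do not claim that their number, or the overhead on time-varying networks, is optimal.

# Supplementary Material

## A Proof of Lemma 1

Put $\zeta_j=y_j/U_j$ and $Z=\sum_j\min\{1,\zeta_j^2\}$. Integration gives $\mathbb E\min\{1,\zeta_j^2\}\le2\min\{1,|y_j|\}$. By a Chernoff bound, $Z\le32k$ except with probability $e^{-\kappa}$. Also $\min_jU_j\ge e^{-\kappa}$ except with probability $me^{-\kappa}$. Condition on values $U_j$ satisfying both.

Hash the indices independently into $8192k$ buckets and give them independent random signs. The signed bucket sums of $\zeta$ are linear in the shares. Each agent rounds its contribution to a multiple of $1/(8n)$. Each sum then needs $O(\kappa)$ bits and has rounding error at most $1/8$.

Estimate $\zeta_j$ by its bucket sum times its sign. Apply a union bound to collisions with coordinates of magnitude at least one, and Chebyshev's inequality to the rest. The collision error exceeds $1/8$ with probability at most $64Z/(8192k)\le1/4$.

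The median of $\kappa$ parallel repetitions is therefore within $1/4$ of $\zeta_j$ for every $j$, except with probability $me^{-\kappa/8}$. List the indices whose estimate has magnitude at least $3/4$. The list contains $R$. Each listed index has $|\zeta_j|\ge1/2$, so there are at most $4Z\le128k$ of them. ∎

## B Proof of Lemma 2

Fix $j$. We use Ville's inequality: a nonnegative supermartingale starting at one reaches $u$ with probability at most $1/u$.

**Negative slack.** Each $\ell_j$ is 1-Lipschitz in the maximum norm. Hence once $j\in J$, Step 1 ensures $\sigma_j\ge0$.

Start a process at one. Multiply it by $e^{p_j}$ at each accepted step with $\sigma_j<0$, and set it to zero when $j$ enters $J$. At a step with $\sigma_j<0$, condition on the past and on the other constraints' coins.

- If another violated constraint is sampled, the step is not accepted and the process cannot increase.
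- Otherwise, $j$ enters $J$ with probability $p_j$, and the step is accepted with probability $1-p_j$. The expected multiplier is $(1-p_j)e^{p_j}\le1$.

Thus, except with probability $e^{-\kappa/4}$, the sum of $p_j$ over accepted steps with $\sigma_j<0$ stays below $\kappa/4$. At these steps $p_j<1$, so $\eta|\sigma_j|=p_jb_j$. Levels never decrease, so at every time

$$\sum_{\mathrm{accepted}}\eta\,(\sigma_j)_-\le\kappa b_j/4.\tag{1}$$

**Positive slack.** Fix a level $b\le6/\epsilon$. When $\sigma_j\ge0$, acceptance is independent of the coin of $j$. Take the product of $2^{\mathbf 1[j\in R]}e^{-p_j}$ over accepted steps with $\sigma_j\ge0$ and $b_j=b$. It is a supermartingale because $(1+p)e^{-p}\le1$.

Leaving level $b$ requires $\kappa$ increments. The probability of doing so while the corresponding sum of $p_j$ is at most $\kappa/2$ is at most $2^{-\kappa}e^{\kappa/2}\le e^{-\kappa/6}$. Outside this event, leaving level $b$ implies

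$$\sum_{\mathrm{accepted}}\eta\,(\sigma_j)_+\ge\kappa b/2.\tag{2}$$

A union bound over constraints and these levels gives total failure probability at most $\delta/2$.

**Conclusion.** Every weight $\eta$ is at most $2W$, so the recorded weight never exceeds $3W$. Since $|\sigma_j|\le2$, (2) shows that no level in $(3/\epsilon,6/\epsilon]$ is ever left. Hence $b_j\le6/\epsilon$.

If $b_j\ge2$, then (2) with $b=b_j/2$ covers the bound in (1), and the total slack is nonnegative. If $b_j=1$, (1) gives total slack at least $-\kappa/4$. ∎

## C Proof of Theorem 1

First suppose that $R$ is drawn exactly and that the conclusion of Lemma 2 holds.

**Correctness.** If $\bar x$ is returned, then $\sigma_j(\bar x)\ge-\kappa/(4W)=-\epsilon$. The rounded constraints are thus at most $4\epsilon$, and the original ones are at most $5\epsilon$.

If the original LP has a feasible point $x^\circ$, then $K$ always contains

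$$(1-\epsilon/2)x^\circ+(\epsilon/2)[-1,1]^d,$$

which has volume $\epsilon^d$. A report of infeasibility is therefore correct.

**Number of steps.** A cut has $\ell_j(x)>3\epsilon$, hence $\ell_j(z)>2\epsilon$. A halfspace that excludes the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960). So there are $O(d\Lambda)$ cuts.

Every other reset of $\eta$ increments at least $k$ counters. By Lemma 2, the counters total $O(m\kappa\Lambda)$. There are therefore $O(d\Lambda^2)$ resets in all. Between resets $\eta$ doubles at each step, which can happen only $O(\Lambda)$ times before the algorithm stops. The number of steps is at most some $T=O(d\Lambda^3)$. The implementation aborts if it exceeds any of these bounds.

**Implementation.** Let $G=\sum_jp_j$. After a reset, $G\le2$. When $\eta$ doubles, $x$ is unchanged and no level decreases, so $G$ at most doubles. If $G>4k$, a Chernoff bound gives $|R|\ge k$, and hence a reset, except with probability $e^{-k}$. Thus $G\le8k$ in all of the first $T$ steps, except with probability $Te^{-k}$.

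Apply Lemma 1 to $y_j=\eta\sigma_j/b_j$, assigning public terms to one agent. Then aggregate $\ell_j(x)$ exactly for the listed indices. This determines $R$ and its signs. For $C_0$ large, the total failure probability is at most

$$\delta/2+Te^{-k}+3Tme^{-\kappa/8}\le\delta .$$

Sampling costs $O(Tk\kappa^2)=O((m+d\Lambda)\Lambda^5)$ bits, and the cuts cost $O(d^2\Lambda^2)$ bits. Each step uses at most three aggregations. ∎

## D Proofs of Theorem 2 and Corollary 1

**Discounted MDPs.** We allow rewards in $[0,2]$ and seek a policy with $V^\pi\ge V^*-\omega$, where $\omega\le1$. Let $x^*=(1-\gamma)V^*/2\in[0,1]^S$. For $\theta\in[0,1]$, consider the constraints

$$\ell_{sa}(x)=\tfrac12\Big(\tfrac{1-\gamma}2r(s,a)+\gamma P_{sa}x-x_s\Big),\qquad \ell_0(x)=\tfrac12\Big(\tfrac1S\sum_sx_s-\theta\Big).$$

This is a shared LP with $d=S$ and $m=SA+1$. It is feasible whenever $\theta\ge\theta^*:=\frac1S\sum_sx^*_s$.

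Bisection on $\theta$, with $O(\log(1/\alpha))$ calls to Theorem 1, yields $x$ and $\theta\le\theta^*+\alpha$ for which all constraints are at most $\alpha$. Monotonicity and contraction of the Bellman operator give $x\ge x^*-2\alpha/(1-\gamma)$. The mean of $x-x^*$ is at most $3\alpha$. Hence

$$\|x-x^*\|_\infty\le\frac{5S\alpha}{1-\gamma}.$$

So $v=2x/(1-\gamma)$ is within $\beta=10S\alpha/(1-\gamma)^2$ of $V^*$. One more aggregation computes $r+\gamma Pv$ to accuracy $\beta$, and thus $Q^*$ to accuracy $2\beta$. The greedy policy, with a common tie-breaking rule, loses at most $4\beta/(1-\gamma)$. Take $\alpha=\omega(1-\gamma)^3/(40S)$.

**Average reward.** Set $1-\gamma=\epsilon/(H+1)$ and $\omega=1$. Let $u=\lambda^*/(1-\gamma)+h-H$. Since $0\le h\le H$, Assumption 1 gives $\max_a(r+\gamma Pu)\ge u$. Hence $V^*\ge u\ge\lambda^*/(1-\gamma)-H$.

Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The gain of the returned policy is

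$$P_\pi^\infty r_\pi=(1-\gamma)P_\pi^\infty V^\pi\ge\lambda^*-(1-\gamma)(H+1)=\lambda^*-\epsilon .$$

This proves Theorem 2. ∎

**Learning.** We use Theorem 2 of Zurek and Chen (2024). Let $\widehat P$ be the empirical kernel from $N\ge C_1H\epsilon^{-2}\log(SAH/(\epsilon\delta))$ samples per pair. Let $\gamma=1-\epsilon/(12H)$, and let the variables $Z(s,a)$ be independent and uniform on $(0,\epsilon/72)$. The theorem states that the optimal policy of $(\widehat P,r+Z,\gamma)$ is $\epsilon$-optimal for the weakly communicating MDP $(P,r)$ with probability at least $1-\delta$.

Divide the $NSA$ queries evenly among the agents, and add $Z$ to one agent's reward share. It remains to recover this optimal policy exactly. We use an isolation argument, as in Li et al. (2020).

Fix $(s,a)$. Let $F$ be the best value at $s$ among deterministic policies choosing $a$ there, and let $F'$ be the best among the others. Then $F'$ does not depend on $Z(s,a)$, while $F$ increases in it with slope at least one. So

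$$\Pr(|F-F'|\le\omega)\le144\omega/\epsilon .$$

Take $\omega=\epsilon\delta/(144SA)$. With probability at least $1-\delta$, none of these events occurs, and then there is only one $\omega$-optimal deterministic policy. The discounted protocol finds it. Replacing $\delta$ by $\delta/3$ proves Corollary 1. ∎

## E Proof of Lemma 3

Let $\Delta=\mathbb E\|\phi(X_0)-P\phi(X_0)\|$ and define

$$D(t,k)=\mathbb E\min_{\dim V\le k}\mathbb E\big[\mathrm{dist}(\phi(X_t),V)\mid X_0\big].$$

We first show that, for every integer $Q\ge1$,

$$D(t,k+Q+1)\le Qt\Delta+\frac{6L}Q\big(D(Qt,k)+Se^{-L}\big).\tag{3}$$

Condition on $X_0$, and let $V$ attain the minimum for $D(Qt,k)$. Let $u_y$ be the component of $\phi(y)$ orthogonal to $V$. For $0\le j\le Q$, put

$$p_j(y)=\Pr(X_{Qt}=y\mid X_{jt}),\qquad M_j=\sum_yp_j(y)\phi(y),\qquad d_j=\sum_yp_j(y)\|u_y\|.$$

All three are martingales in $j$.

**Entropy bound.** Let $\psi(p',p)=p'\ln(p'/p)-p'+p$ and

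$$I_j=\sum_y\|u_y\|\,\psi(p_{j+1}(y),p_j(y)).$$

Since $p_Q(y)\in\{0,1\}$, telescoping $p\ln p$ gives

$$\sum_{j<Q}\mathbb E[I_j\mid X_0]=\sum_y\|u_y\|\,p_0(y)\ln\frac1{p_0(y)}\le L(d_0+Se^{-L}).\tag{4}$$

The inequality follows by separating the states with $p_0(y)<e^{-L}$.

**One increment.** Modulo $V$, the increment $M_{j+1}-M_j$ equals $\sum_y(p_{j+1}(y)-p_j(y))u_y$. We use the bound $\psi(p',p)\ge(p'-p)^2/(2\max\{p,p'\})$.

The terms with $p_{j+1}(y)>2p_j(y)$ have total norm at most $4I_j$. The remaining nonzero terms sum to $B_jf$, where $B_j$ has columns $\sqrt{p_j(y)/\|u_y\|}\,u_y$ for $u_y\ne0$, and

$$f(y)=(p_{j+1}(y)-p_j(y))\sqrt{\|u_y\|/p_j(y)}$$

on those terms and zero elsewhere. We have $\|f\|^2\le4I_j$ and $\|B_j\|_F^2=d_j$.

Let $V_j$ be spanned by the top $Q$ left singular vectors of $B_j$. The remaining singular values are at most $\sqrt{d_j/Q}$. Therefore

$$\mathrm{dist}\big(M_{j+1},\,V+V_j+\mathrm{span}(M_j)\big)\le2\sqrt{d_jI_j/Q}+4I_j\le d_j/Q+5I_j .$$

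This subspace has dimension at most $k+Q+1$ and depends only on $(X_0,X_{jt})$. By the Markov property and stationarity, its expected distance from $\phi(X_{(j+1)t})$ is at least $D(t,k+Q+1)$.

Telescoping powers of $P$ gives $\mathbb E\|\phi(X_{(j+1)t})-M_{j+1}\|\le Qt\Delta$. Averaging over $j$ and $X_0$ and using (4) proves (3).

**Iteration.** Take $u=\lceil\sqrt L\rceil$ and $Q=\lceil6Le^u\rceil$, so that $(6L/Q)^u\le e^{-L}$. Apply (3) $u$ times, ending with $D(Q^u,0)\le1$. This gives

$$D(1,u(Q+1))\le Q(6L)^u\Delta+2Se^{-L}.$$

Both $u(Q+1)$ and $Q(6L)^u$ are $\exp(O(\sqrt L\log L))$. ∎

## F Proof of Theorem 3

One aggregation makes $r$ public. Let $\alpha=\epsilon/(6\tau)$.

### F.1 Reduction to policy evaluation

Given a policy $\pi$, suppose we can find $(h,\lambda)$ with

$$\|r_\pi+P_\pi h-h-\lambda\|_\infty\le\alpha .\tag{5}$$

One aggregation of $SA$ numbers then gives a policy $\pi'$ that is greedy for $h$ up to $\alpha$. Put $f=\max_a(r+Ph)-h-\lambda_\pi$. By (5), $f\ge-2\alpha$.

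Let $\xi'$ and $\xi^*$ be the stationary distributions of $\pi'$ and of an optimal policy. Since $\xi'\ge\xi^*/\tau$,

$$\lambda_{\pi'}-\lambda_\pi+3\alpha\ \ge\ \xi'\cdot(f+2\alpha)\ \ge\ \frac{\xi^*\cdot f}\tau\ \ge\ \frac{\lambda^*-\lambda_\pi}\tau .$$

So $\lceil\tau\ln(2/\epsilon)\rceil$ iterations suffice.

Below we obtain residual at most $\alpha/2$, with entries of size $e^{O(\Lambda)}$, with probability at least $1/2$. A candidate can be checked by aggregating $S$ numbers, so $O(\Lambda)$ attempts per iteration suffice.

### F.2 Compressible equations

Fix $\pi$ and drop it from the notation. In $\mathbb R^{S+2}$, with extra coordinates $\lambda$ and $0$, define

$$g_s=e_s-\sum_jP_{sj}e_j+e_\lambda-r_se_0 .$$

The Poisson equation says that $z^*=(h_\pi,\lambda_\pi,1)$ satisfies $g_s^\top z^*=0$ for all $s$. By mixing, we may take $\|h_\pi\|_\infty\le2t_{mix}$.

Let $\omega=e^{-\Theta(\Lambda)}$ be a power of two, with a sufficiently large constant in the exponent. Take $\Gamma$ from Lemma 3 with $L=\ln(2S/\omega)$. Thus $\Gamma=e^{O(\sqrt\Lambda\log\Lambda)}$ and $\Gamma\ge L$.

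The agents maintain a public matrix $M\succeq I$, initially $I$. In this appendix, norms, distances and projections without a subscript use the inner product $a^\top M^{-1}b$. Define

$$\rho_s=\|g_s\|,\qquad \rho=\sum_s\rho_s,\qquad D_s^*=\min_{\dim V\le\Gamma+2}\sum_jP_{sj}\,\mathrm{dist}(e_j,V).$$

Call $M$ *active* if $\rho\ge40S\omega$. Call $s$ *good* if $\rho_s\ge10\omega$ and $D_s^*\le8\tau\Gamma\rho_s$.

Apply Lemma 3 with $\phi(j)$ equal to the component of $e_j$ orthogonal to $e_\lambda$ and $e_0$. Then $\|\phi(j)\|\le1$ and $\|\phi(s)-P\phi(s)\|\le\rho_s$. If $M$ is active, Assumption 2 gives

$$\sum_sD_s^*\le\tau\Gamma\rho+\sqrt\tau S\omega\le2\tau\Gamma\rho .$$

The states failing either condition for being good carry at most $\rho/4$ each. Hence good states carry at least half of $\rho$.

### F.3 One update

Each step has four parts and costs $\Gamma^{O(1)}$ bits.

**(a) Select a state.** Choose $\eta$ uniformly among the powers of two in $[1/(8S),1/\omega]$, and draw a public $x\sim N(0,M^{-1})$. Apply Lemma 1 to $y_s=\eta g_s^\top x$, with $k=\kappa=\Theta(\Lambda)$. Choose $s$ uniformly from the list. If the list is empty or too long, skip (b) and (c).

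Suppose $M$ is active. Since $\rho\le4S$, we have $1/2\le\eta\rho\le1$ with probability $\Omega(1/\Lambda)$.

The variable $Y=\sum_{s\ \mathrm{good}}|g_s^\top x|$ satisfies $\mathbb EY\ge0.39\rho$ and $\mathbb EY^2\le\rho^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $0.05$ both $Y\ge\rho/8$ and $\sum_s|g_s^\top x|\le100\rho$ hold.

On these events Lemma 1 applies, and its list contains a good state with constant probability. So $s$ is good with probability $\Omega(\Lambda^{-2})$.

**(b) Learn a subspace.** Start with $V=\{0\}$. Let $d(j)$ be $\mathrm{dist}(e_j,V)$ rounded up to a positive multiple of $\omega$, and let $D=\sum_jP_{sj}d(j)$. Draw $j$ with probability $P_{sj}d(j)/D$ and add $e_j$ to $V$. This draw takes $O(\log 2S)$ exact scalar aggregations, by bisection on the states. Repeat $O(\Gamma\Lambda)$ times, updating $d$ and $D$.

We claim that finally $D\le4(D_s^*+\omega)$ with probability at least $1/2$. Let $V^*$ attain $D_s^*$, and let $\beta=\dim V^*$. Call a draw *useful* if

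$$\mathrm{dist}(e_j,V)\ge\max\{\omega,\,2\,\mathrm{dist}(e_j,V^*)\}.$$

Other draws carry weight at most $2(D_s^*+\omega)$. So, until the claim holds, each draw is useful with probability at least $1/2$.

Suppose $N$ useful vectors were drawn, at distances $d_1,\dots,d_N$ from the subspaces current at the time. Their exterior product has norm at least $\prod_td_t$. Split each vector into its components in $V^*$ and orthogonal to it, and expand the product. Only terms with at most $\beta$ factors in $V^*$ survive. Hence

$$\prod_td_t\le(N+1)^\beta(2/\omega)^\beta\,2^{-N}\prod_td_t .$$

Thus $N=O(\Gamma\Lambda)$. Since $D$ never increases, Markov's inequality proves the claim.

**(c) Test the equation.** Aggregate $g_s^\top x$ to accuracy $\omega$ for $O(\Lambda)$ fresh vectors $x\sim N(0,M^{-1})$, and let $\hat\rho$ be the root mean square. Then

$$\rho_s/2-\omega\le\hat\rho\le2\rho_s+\omega\tag{6}$$

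except with probability $e^{-C\Lambda}$, for any prescribed constant $C$. In the analysis we treat a failure of (6) as a failed test, and account for the discrepancy in F.4.

Let $K=100\tau\Gamma$. The test passes if $\hat\rho\ge4\omega$ and $D\le K\hat\rho$. A good state passes whenever (b) succeeds and (6) holds. Passing implies $\hat\rho/3\le\rho_s\le3\hat\rho$.

**(d) Update.** If no test has passed, set $M\leftarrow M+I$.

Otherwise, aggregate the coordinates of $\Pi_V\sum_jP_{sj}e_j$ in an orthonormal basis of $V$. Use unbiased randomized rounding with total error at most $\omega$, and call the result $w$. Draw $j$ as in (b) and set

$$\hat g=e_s+e_\lambda-r_se_0-w-\frac D{d(j)}(e_j-\Pi_Ve_j).$$

Then $\mathbb E\hat g=g_s$ and $\|\hat g\|\le\rho_s+2D+\omega\le3K\hat\rho$. Generate an independent copy $\hat g'$. With $a=1/(1500K^4)$, set

$$E=\frac a{2\hat\rho^2}\big(\hat g\hat g'^\top+\hat g'\hat g^\top\big),\qquad M\leftarrow M+E+I .$$

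The matrix $U=M^{-1/2}EM^{-1/2}$, formed with the old $M$, satisfies

$$\|U\|_F\le9aK^2\le\tfrac12,\qquad \mathbb E\,\mathrm{tr}\,U=a\rho_s^2/\hat\rho^2\ge a/9 .$$

So $M\succeq I$ is preserved. Since $\ln\det(I+U)\ge\mathrm{tr}\,U-\|U\|_F^2$, the expected increase of $\ln\det M$ is at least $a/18$.

### F.4 Termination

Each step increases $\ln\det M$ in conditional expectation, and each active step increases it by at least $(\tau\Gamma)^{-O(1)}$.

On the other hand, $\mathbb EE=a\,g_sg_s^\top/\hat\rho^2$, so after $T$ steps $\mathbb E\,\mathrm{tr}M=O(T(S+\omega^{-2}))$. Jensen's inequality gives

$$\mathbb E\ln\det M=O\big(S\ln(T/\omega)\big).$$

We may therefore choose $T=S(\tau\Gamma)^{O(1)}$ so that the expected number of active steps is at most $T/10$.

Take the matrix $M$ at the start of a uniformly random step. Since $g_s^\top z^*=0$, the updates $E$ contribute nothing to the expectation of $z^{*\top}Mz^*$. That expectation is thus at most $T\|z^*\|_2^2$. With probability at least $7/10$, all three of the following hold:

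- (6) never failed;
- $M$ is not active;
- $z^{*\top}Mz^*\le10T\|z^*\|_2^2$.

Output $z=M^{-1}e_0/\|e_0\|^2$, which has the form $(h,\lambda,1)$. By Cauchy–Schwarz, $1=e_0^\top z^*\le\|e_0\|\sqrt{z^{*\top}Mz^*}$. Consequently,

$$\|z\|_2\le\frac1{\|e_0\|}\le\sqrt{10T}\,\|z^*\|_2,\qquad |g_s^\top z|\le\frac{\rho_s}{\|e_0\|}\le40S\omega\sqrt{10T}\,\|z^*\|_2 .$$

Because $\Gamma=(S/\omega)^{o(1)}$, the last bound is at most $\alpha/2$ when the constant defining $\omega$ is large enough. Together with F.1, this proves the theorem. ∎

## G Proof of Theorem 4

In unique disjointness, two parties hold subsets of $[N]$ with at most one common element and must decide whether one exists. Achieving error at most $1/3$ requires $\Omega(N)$ bits, even with public randomness (Razborov, 1992).

Take $N=SA-S+1$. The parties append $S-1$ new elements to both sets. They then identify the $SA$ elements with state–action pairs through a public uniformly random bijection. Let $X$ and $Y$ be the resulting indicator tables.

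The first $\lfloor n/2\rfloor$ agents have local reward $X$, the last $\lfloor n/2\rfloor$ have local reward $Y$, and any remaining agent has reward zero. The team reward is $c(X+Y)$ with $c=\lfloor n/2\rfloor/n\ge1/3$. Every transition is uniform on the states, so $\tau=t_{mix}=H=1$.

The parties simulate the protocol and sample one joint action at each state from its output. With $O(S\log A)$ further bits, they check whether a sampled pair is a common element other than those appended. This never happens for disjoint inputs.

Suppose the inputs intersect. Then there are $S$ common pairs in uniformly random positions. The number $G$ of states containing one satisfies $\mathbb EG\ge(1-1/e)S$.

At such a state, any action that is not common loses at least $1/3$. A $1/10$-optimal policy therefore selects at least $G-0.3S$ common pairs in expectation. The protocol succeeds with probability at least $2/3$ on each pair of tables, so the expected number selected is at least

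$$\tfrac23(1-1/e-0.3)S\ge S/5 .$$

Given the tables and the sampled actions, the original common element is uniform among the $S$ common pairs. It is thus found with probability at least $1/5$, and five independent repetitions have error below $1/3$.

If the protocol exchanges at most $b$ bits between the two groups, then $5b+O(S\log A)=\Omega(SA)$. For $A$ above an absolute constant, this gives $b=\Omega(SA)$. ∎
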